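# VARIATIONAL PROBLEMS OF SLOW GROWTH: EXISTENCE BY TRANSLATING ONE RADIAL SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge2$ and let $l$ be even, strictly convex and of class $C^1$. We prove that the problem

$$\text{minimize}\int_\Omega l(|\nabla v(x)|)\,dx\quad\text{on}\quad \phi+W_0^{1,1}(\Omega)$$

is solvable for all bounded open sets $\Omega\subset\mathbb R^n$ with $C^2$ boundary and all $\phi\in C^2(\overline\Omega)$ exactly when the polar of $l$ is continuous as an extended-valued function. Cellina and Staicu obtained this result for $l\in C^2$ with $l''$ non-increasing on $[0,+\infty)$. Our barriers are, up to sign, translates of a single radial solution. Thus no differential inequality has to be verified, and $l''$ plays no role.

## 1. Introduction

This paper is concerned with the solvability of the problem

$$\text{minimize}\int_\Omega L(\nabla v(x))\,dx\quad\text{on}\quad \phi+W_0^{1,1}(\Omega),\tag{1}$$

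where $\Omega\subset\mathbb R^n$, $n\ge 2$, and the Lagrangian belongs to

$$\mathbb L_1=\{L(\xi)=l(|\xi|):\ l:\mathbb R\to[0,+\infty)\text{ is even, strictly convex and }C^1\}.$$

When $l$ is superlinear, the direct method provides a solution. When $l$ grows linearly there may be none, as the minimal area problem on an annulus shows [8]. Cellina and Staicu [5] proved that, if $l\in C^2$ and $l''$ is non-increasing on $[0,+\infty)$, solvability for all $C^2$ domains and data is equivalent to the continuity of the polar $l^*$, a condition going back to [6].

Beck, Bulíček and Maringová [1] obtained the same criterion for $C^2$ Lagrangians of linear growth, in the form $\int_1^\infty t\,l''(t)\,dt=\infty$. They assume a bound on the oscillation of $l''$ in place of its monotonicity. Their method was extended in [4] to faster growths, under a lower bound on $l''/l'$.

In these papers, as in the work of Serrin [11], the main task is to construct barriers. The barrier of [5] is $\phi$ plus a function of the distance from $\partial\Omega$. That of [1, 4] is an affine function plus a radial solution for an auxiliary Lagrangian. In each case one has to prove that the sum is a supersolution, by expanding $\operatorname{div}\nabla L(\nabla w)$ and estimating the resulting terms. This is where the hypotheses on $l''$ are used.

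We avoid this step altogether. We add only a constant to a radial solution, and we fit it to the datum by *moving its centre*. A steep radial function centred slightly off the normal at a boundary point has a tangential slope there, and this slope can be made equal to that of $\phi$. The translated function is still an exact solution. It only remains to check that it lies above $\phi$, and this follows by expanding $|x-z|^2$. Both halves of the theorem then depend on one number, the largest height that a radial solution can climb across an annulus. The argument applies to the whole class $\mathbb L_1$, which contains the class of [5].

The other ingredients are known, and we include their proofs. Lemma 1 is the classical Hilbert–Haar argument [10, Chapter 1]. The example proving necessity is that of [5] and [1], in the short form given in [1]. Radial comparison functions have been used for removable singularities [2] and for continuity at the boundary [3], and data that are constant on each component of $\partial\Omega$ are treated in [7]. Our choice of the centre is analogous to the choice of the slope in the classical proof that $C^2$ data on a uniformly convex set satisfy the bounded slope condition. We combine it with the familiar device of touching a graph by a parabola.

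## 2. Notation and preliminary results

Throughout, $n\ge2$ and $L\in\mathbb L_1$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and Lipschitz constants refer to this norm. We put $I_G(v)=\int_GL(\nabla v)\,dx$. As in [5], $\mathbb O$ is the family of bounded open sets with $C^2$ boundary, and $\mathbb F=C^2(\overline\Omega)$.

The function $L$ is $C^1$ and strictly convex, with $\nabla L(\xi)=l'(|\xi|)\xi/|\xi|$ for $\xi\ne0$. In particular, (1) has at most one solution.

The polar of $l$ is $l^*(p)=\sup_{t}\{pt-l(t)\}$. Set

$$p^*=\lim_{t\to+\infty}l'(t)\in(0,+\infty],\qquad g=(l')^{-1}:(-p^*,p^*)\to\mathbb R .$$

The map $g$ is an odd increasing homeomorphism. The polar is finite on $(-p^*,p^*)$, where $(l^*)'=g$, and is $+\infty$ for $|p|>p^*$. If $p^*$ is finite, then $l^*(p)\uparrow l^*(p^*)$ as $p\uparrow p^*$, by monotonicity and lower semicontinuity.

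**Assumption 1.** *The polar $l^*:\mathbb R\to\mathbb R\cup\{+\infty\}$ is continuous.*

By the preceding remarks, Assumption 1 fails exactly when both $p^*$ and $l^*(p^*)$ are finite. We shall prove the following.

**Theorem 1.** *Let $n\ge2$ and $L\in\mathbb L_1$. Problem* (1) *has a solution for every $\Omega\in\mathbb O$ and every $\phi\in\mathbb F$ if and only if Assumption 1 holds. In that case the solution is unique and Lipschitz continuous on $\overline\Omega$.*

The restriction $n\ge2$ is implicit in [5]: on an interval, affine functions solve (1) for every convex $L$.

The radial solutions have the profiles

$$U_p(r)=\int_1^r g(ps^{1-n})\,ds,\qquad r\ge1,\quad 0<p<p^*.$$

Each $U_p$ is strictly increasing and $g(p)$-Lipschitz. The height mentioned in the Introduction is

$$H=\sup_{0<p<p^*}U_p(2).$$

**Proposition 1.** *Assumption 1 holds if and only if $H=+\infty$.*

*Proof.* If $p^*=+\infty$, Assumption 1 holds and $U_p(2)\ge g(2^{1-n}p)\to+\infty$ as $p\to+\infty$. If $p^*$ is finite, monotone convergence gives

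$$H=\int_1^2g(p^*s^{1-n})\,ds.\tag{2}$$

Since $n\geq 2$, the map $s\mapsto p^*s^{1-n}$ is a diffeomorphism of $[1,2]$ onto $[2^{1-n}p^*,p^*]$. Hence $H$ is finite if and only if the integral of $g$ over the latter interval is finite. That integral equals $l^*(p^*)-l^*(2^{1-n}p^*)$. □

**Definition 1.** *A Lipschitz function $w$ on $\overline\Omega$ is an* extremal *if*

$$\int_\Omega\langle\nabla L(\nabla w),\nabla\eta\rangle\,dx=0\qquad\text{for all }\eta\in C_c^\infty(\Omega).$$

Since $\nabla L(\nabla w)$ is bounded, this identity extends to all $\eta\in W^{1,1}_0(\Omega)$. By convexity, an extremal $w$ therefore minimizes $I_\Omega$ on $w+W_0^{1,1}(\Omega)$.

**Lemma 1** (Hilbert–Haar). *Let $\Omega$ be bounded and open, and let $\phi$ be $K$-Lipschitz on $\overline\Omega$. Suppose that for each $y\in\partial\Omega$ there are $K$-Lipschitz extremals $w^-,w^+$ such that $w^-\le\phi\le w^+$ on $\partial\Omega$, with equalities at $y$. Then* (1) *has a $K$-Lipschitz solution.*

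*Proof.* Fix $k>K$. For $G$ bounded and open, call a $k$-Lipschitz function on $\overline G$ *minimal on $G$* if it minimizes $I_G$ among the $k$-Lipschitz functions with the same values on $\partial G$. Such a function is also minimal on every open $G'\subset G$, since gluing along $\partial G'$ preserves the Lipschitz bound.

If $v,w$ are minimal on $G$ and $v\le w$ on $\partial G$, then $v\le w$ in $G$. Indeed,

$$I_G(\min\{v,w\})+I_G(\max\{v,w\})=I_G(v)+I_G(w)$$

and $I_G(\max\{v,w\})\ge I_G(w)$. So $I_G(\min\{v,w\})\le I_G(v)$, and strict convexity forces $\min\{v,w\}=v$.

By Ascoli's theorem and the weak lower semicontinuity of $I_\Omega$, there is a function $u$, minimal on $\Omega$, equal to $\phi$ on $\partial\Omega$. The extremals $w^\pm$ are minimal too, so $w^-\le u\le w^+$. Hence

$$|u(x)-u(y)|\le K|x-y|\qquad\text{for }x\in\overline\Omega,\ y\in\partial\Omega.\tag{3}$$

For $\tau\in\mathbb R^n$, both $u$ and $u(\cdot+\tau)+K|\tau|$ are minimal on $G=\Omega\cap(\Omega-\tau)$. If $x\in\partial G$, then $x$ and $x+\tau$ lie in $\overline\Omega$ and one of them lies on $\partial\Omega$. By (3), the inequality $u\le u(\cdot+\tau)+K|\tau|$ holds on $\partial G$, and hence in $G$. As $\tau$ is arbitrary, $u$ is $K$-Lipschitz.

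Consequently, for $\eta\in C_c^\infty(\Omega)$ and $|t|$ small, $u+t\eta$ is $k$-Lipschitz. The derivative of $I_\Omega(u+t\eta)$ at $t=0$ must then vanish. So $u$ is an extremal, and it solves (1). □

## 3. Proof of Theorem 1

*Proof of sufficiency.* Let Assumption 1 hold, and let $\Omega\in\mathbb O$ and $\phi\in\mathbb F$. We construct the extremals required by Lemma 1.

a) *The constants.* Since $\partial\Omega$ is $C^2$, the set $\Omega$ has exterior tangent balls of a fixed radius, and $\phi$ extends to a compactly supported $C^2$ function on $\mathbb R^n$ [9, Section 14.6 and Lemma 6.37]. Let $\nu(y)$ be the outer unit normal at $y$. There is then $M\ge1$ such that

$$\langle\nu(y),x-y\rangle\le M|x-y|^2\qquad\text{for }x\in\overline\Omega,\ y\in\partial\Omega,\tag{4}$$

and such that, for all $x,y\in\overline\Omega$,

$$\begin{gathered}|\nabla\phi(y)|\le M,\qquad|\phi(x)-\phi(y)|\le M\min\{1,|x-y|\},\\ |\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle|\le M|x-y|^2.\end{gathered}\tag{5}$$

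Set $\rho=1/(8M)$. By Proposition 1 we can fix $p\in(0,p^*)$ with $\rho\,U_p(2)\ge4M$. The function

$$U(r)=\rho\,U_p(r/\rho)-2M,\qquad r\ge\rho,$$

is strictly increasing and $g(p)$-Lipschitz, with $U(\rho)=-2M$ and $U(2\rho)\ge2M$. Hence $R(s)=U^{-1}(Ms)$ is a continuous map from $[-2,2]$ into $[\rho,2\rho]$.

Fix $y\in\partial\Omega$ and take it as the origin. Write $\nu=\nu(0)$, $f=(\phi-\phi(0))/M$ and $a=\nabla f(0)$. By (5), for $x\in\overline\Omega$,

$$|a|\le1,\qquad|f(x)|\le\min\{1,|x|\},\qquad|f(x)-\langle a,x\rangle|\le|x|^2 .$$

b) *The level of contact.* Let $h$ be a maximum point of $R(s)^2-3\rho^2s^2$ on $[-2,2]$. Comparing with $s=0$ gives $3\rho^2h^2\le R(h)^2-R(0)^2\le3\rho^2$, so $|h|\le1$. For $x\in\overline\Omega$ we may therefore also compare with $s=h+f(x)$. Setting $b=3\rho^2h\,a$, we obtain

$$\begin{aligned}R(h+f(x))^2&\le R(h)^2+3\rho^2\big(2hf(x)+f(x)^2\big)\\&\le R(h)^2+2\langle b,x\rangle+9\rho^2|x|^2.\end{aligned}\tag{6}$$

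c) *The centre.* Since $|b|\le3\rho^2\le\rho\le R(h)$, there is $\lambda\ge0$ such that the point

$$z=\lambda\nu-b$$

satisfies $|z|=R(h)$. We have $\lambda\le|z|+|b|\le3\rho$, so $2\lambda M\le\frac34$. By (4), for $x\in\overline\Omega$,

$$\begin{aligned}|x-z|^2&=R(h)^2+2\langle b,x\rangle+|x|^2-2\lambda\langle\nu,x\rangle\\&\ge R(h)^2+2\langle b,x\rangle+\tfrac14|x|^2.\end{aligned}\tag{7}$$

As $9\rho^2\le\frac9{64}<\frac14$, inequalities (6) and (7) yield

$$|x-z|\ge R(h+f(x))\ge\rho\qquad\text{for }x\in\overline\Omega,\tag{8}$$

and the first inequality is an equality at $x=0$.

d) *The barriers.* By (8), the function

$$w^+(x)=U(|x-z|)-Mh+\phi(0)$$

is well defined and $g(p)$-Lipschitz on $\overline\Omega$. Applying $U$ to (8) shows that $w^+\ge\phi$ on $\overline\Omega$, with equality at the origin. Moreover $w^+$ is an extremal, because the field

$$\nabla L(\nabla w^+(x))=p\,\rho^{n-1}\frac{x-z}{|x-z|^n}$$

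is smooth and divergence free in $\Omega$.

The function $-\phi$ also satisfies (5), and the opposite of an extremal is an extremal. Repeating the construction for $-\phi$ and changing sign therefore gives $w^-$. Since $p$ does not depend on $y$, Lemma 1 applies with $K=\max\{M,g(p)\}$. □

*Proof of necessity.* Suppose that Assumption 1 fails. Then $p^*$ is finite and, by Proposition 1, so is $H$. Take

$$\Omega=\{1<|x|<2\},\qquad\phi(x)=(H+1)(|x|-1),$$

and assume that (1) has a solution $u$.

By uniqueness, $u$ is invariant under rotations. Thus $u(x)=v(|x|)$, where $v$ is absolutely continuous on $[1,2]$, $v(1)=0$ and $v(2)=H+1$. The function $v$ minimizes $\int_1^2l(v')\,r^{n-1}dr$ for these end values. Since $l'$ is bounded, we may differentiate under the integral sign, and we find a constant $c$ such that

$$l'(v'(r))=c\,r^{1-n}\qquad\text{for a.e. }r\in(1,2).$$

As $l'<p^*$, letting $r\downarrow1$ gives $c\le p^*$. Then, by (2),

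$$H+1=\int_1^2v'(r)\,dr=\int_1^2g(c\,r^{1-n})\,dr\le H,$$

a contradiction. □

**Remark.** The proof of sufficiency uses only the boundedness of $\Omega$ and the inequalities (4) and (5). So, for $L\in\mathbb L_1$ satisfying Assumption 1, it gives a Lipschitz solution whenever $\Omega$ is a bounded open set with a uniform exterior ball condition and $\phi$ is the restriction of a function in $C^{1,1}(\mathbb R^n)$. One takes for $\nu(y)$ the unit vector pointing to the centre of an exterior ball at $y$. For such data, the oscillation bound on $l''$ in [1] and, under Assumption 1, the lower bound on $l''/l'$ in [4] are not needed.
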